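\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\pf}[1]{\medskip\noindent PROOF OF #1\par\smallskip\noindent}
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Spanning trees and the optimal follow-up size for functional data classification with many-valued MNAR responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study classification from $n$ observations whose responses are missing not at random (MNAR), when each nonrespondent is followed up with probability $p$. The odds of nonresponse are an unknown function of the covariate times an unknown tilt function of the response. Existing bounds charge the follow-up sample with the metric entropy of the class of tilts. We determine how far this charge can be reduced when both factors are bounded away from zero and infinity and the respondents' law is $\beta$-H\"older in the covariate, in total variation, with $\beta\le1$. For $K$ classes and an arbitrary tilt, the effective number of tilt parameters is the largest length of a minimum spanning tree on $K$ covariate values, and classes too rare to be learned from the respondents add a separate cost. Our upper and lower bounds agree within a factor of order $\sqrt{\log K}$ on every compact covariate space, and within constants on the usual ones. In dimension $D>\beta$, a vanishing $p$ can give the complete-data rate if and only if $K=o(n)$. For two groups defined by a continuous response and a $\gamma$-H\"older tilt, with $\beta/(\beta+D)\le\gamma\le1$, the optimal exponent of $np$ is $(\beta+\gamma D)/(\beta+(2\gamma+1)D)$, which exceeds the entropy exponent $\gamma/(2\gamma+1)$. On infinite-dimensional smoothness classes of curves the gain is exactly a power of a logarithm.
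\end{abstract}

\section{Introduction}\label{intro}
Let $X$ be a random curve with values in a compact set $\cS\subset L^2([0,1])$, with metric $d$. Let $Z$ be a response with values in a set $\cZ$, and let $Y=G(Z)$ be its class, where $G$ is known and takes finitely many values. A classifier $\cT$ has error $L(\cT)=P\{\cT(X)\ne Y\}$, and $L^*$ denotes the smallest possible error. Write $\Delta=1$ if $Z$ is reported and $\Delta=0$ otherwise. We use the selection model
\begin{equation}\label{model}
P\{\Delta=1\mid X=x,\,Z=z\}=\frac{1}{1+e^{g(x)}\varphi(z)},
\end{equation}
in which $g$ and the \emph{tilt} $\varphi>0$ are both unknown. Kim and Yu (2011) studied it for exponential $\varphi$. Since $\varphi$ is in general not identified from the reported responses, each nonrespondent is followed up, independently, with a known probability $p\in(0,1]$, and its response is then recorded. The data consist of $n\ge2$ independent units. Throughout, $k=np$; under our assumptions this is the order of the number of follow-ups.

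Mojirsheibani (2025) considers $Z=Y\in\{0,1\}$ and assumes that $\varphi$ lies in a totally bounded class $\mathcal F$ of functions on $[0,1]$. He selects a kernel classifier by searching an $\varepsilon$-cover of $\mathcal F$, of size $\mathcal N_\varepsilon(\mathcal F)$, on a validation sample of size $\ell<n$. His Theorem 1 bounds the excess error, almost completely, by the usual smoothing terms plus a multiple of
\begin{equation}\label{source}
\varepsilon+\sqrt{\frac{\log\mathcal N_\varepsilon(\mathcal F)}{\ell p^2}}\,.
\end{equation}
Mojirsheibani et al (2024) use covers in a similar way for regression. Our question is how far (\ref{source}) can be improved by any classifier.

For a binary response, $\varphi$ matters only through $\varphi(1)/\varphi(0)$, so the size of $\mathcal F$ cannot be a real obstacle. It can become one when the response takes many values. We therefore study two models, the first of which contains the binary case.

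\medskip\noindent
{\bf Model I} ($K$ classes). Here $\cZ=\{1,\dots,K\}$ with $K\ge2$, $Y=Z$, and $\varphi$ is any function with values in $[1/B,B]$.

\smallskip\noindent
{\bf Model II} (two groups). Here $\cZ=[0,1]$, $Y=\one\{Z>1/2\}$, and $\varphi$ takes values in $[1/B,B]$ and satisfies $|\varphi(z)-\varphi(z')|\le B|z-z'|^\gamma$, where $0<\gamma\le1$.

\medskip\noindent
Even with $\ell p^2$ replaced by $k$, expression (\ref{source}) is of order at least $1\wedge\sqrt{K/k}$ in Model I and $k^{-\gamma/(2\gamma+1)}$ in Model II. These are the natural rates for estimating $\varphi$. A classifier needs less. If the law of the response varies smoothly with the covariate, then a response value that is specific to a small set of covariates must have small conditional probability even there, and an error in its tilt does little harm. The extent of this effect is measured by spanning trees in $\cS$.

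Closely related results concern complete data and transfer learning. Meister (2016) obtains the logarithmic minimax rates for classifying fully observed functional data. Maity et al (2022) obtain minimax rates under label shift with two classes. Maity et al (2024) let the log odds of two classes differ between two populations by a linear function of $q$ features. They show that $k$ labelled target observations leave an error of order $\sqrt{q/k}$, so that in their problem the dimension of the tilt is the right measure of complexity. Label shift with many classes or a continuous response is treated by Azizzadenesheli et al (2019) and Liu and Guo (2026), who estimate the importance weights. The label shift model has no counterpart of the unknown factor $e^{g(x)}$. Model (\ref{model}) says that the nonrespondents' table of covariates against responses is a row and column scaling of the respondents' table, as in the raking method of Deming and Stephan (1940). Liu et al (2024) give finite-sample bounds for raking with known margins and a sample that is large relative to the table. Here one margin is seen only through the follow-ups, and the table may have more columns than there are observations.

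We make three contributions, all under assumptions (B0)--(B2) below. (a) We construct a classifier whose error bound involves a spanning tree length in place of the entropy of the tilts. (b) We prove lower bounds for all classifiers. In Model I they match the upper bound for all $n$, $p$ and $K$, up to constants on regular covariate spaces and up to a factor of order $\sqrt{\log K}$ on all others. In Model II they match on regular spaces up to an additive term $n^{-\gamma/(1+\gamma)}$. (c) We deduce explicit rates. In Model I and dimension $D>\beta$, the number of follow-ups needed for the complete-data rate first grows like $K^{1-\beta/D}$, is then constant over a polynomial range of $K$, and finally grows like $K$ until it reaches $n$.

Section \ref{main} describes the classifier and bounds its error. Section \ref{opt} gives the minimax rates. The proofs are collected in Section \ref{proofs}.

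\section{Main results}\label{main}
\subsection{The proposed approach}\label{approach}
Put $u=e^g$ and define the sub-probability measures
\[
a_x(\cdot)=P\{\Delta=1,Z\in\cdot\mid X=x\},\qquad c_x(\cdot)=P\{\Delta=0,Z\in\cdot\mid X=x\}.
\]
Model (\ref{model}) is equivalent to
\begin{equation}\label{key}
c_x(dz)=u(x)\,\varphi(z)\,a_x(dz).
\end{equation}
Suppose that nonrespondents receive weights $s(x)$ proportional to $1/u(x)$. By (\ref{key}), their weighted covariate law given $Z$ is then that of the respondents. The weight of a follow-up can therefore be shared, without bias, among all respondents with the same response. We use this fact to estimate $s$ by iteration. The tilt itself is never estimated. The linear fixed point equation is of the kind used in spectral ranking (Negahban et al 2017), and (\ref{comb}) below is the combination formula of Griebel et al (1992).

Fix $0<\beta\le1$, $C_0>0$ and $B\ge3$. All diameters refer to the metric
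\[
\rho(x,x')=\min\{1,\,C_0\,d(x,x')^\beta\}.
\]
Divide $\cS$ into finitely many Borel \emph{regions} of diameter at most $\tau$, where $\tau>0$ is a small constant that depends only on $B$ and is fixed in Lemma \ref{L-region}. Choose a partition $\cP$ of $\cS$ into at most $N$ \emph{cells} of diameter at most $h$. Choose a coarser partition $\cP'$ into at most $N'\le N$ cells of diameter at most $h'$, and write $Q'$ for the coarse cell containing $Q\in\cP$. Finally, choose partitions $\cB$ and $\cB'$ of $\cZ$ into $J$ and $J'\le J$ \emph{bins}, with $G$ constant on every bin.

Let $I=\lceil\log_2n\rceil$. From the first $\lfloor n/2\rfloor$ units take, consecutively, a \emph{base sample} and \emph{batches} $i=0,\dots,I$. Their sizes are independent Poisson variables with means $n/12$ and $2^{-i}n/12$, respectively. If the units run out, use any constant classifier. The remaining $\lceil n/2\rceil$ units form the validation sample.

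The following steps are carried out separately in each region $U$, using only the units in $U$ and intersecting all cells with $U$. In the base sample, let $n(Q)$ be the number of units in $Q$, $V(Q)$ the number of nonrespondents in $Q$, and $R(Q,b)$ the number of respondents in $Q$ with response in $b$. For a weight function $s:U\to[1/2,2]$ and a batch $i$, put
\begin{equation}\label{W}
W_s(Q,b)=\frac{2^i}{p}\sum_j s(X_j)\,\frac{R(Q,b)+\one\{X_j\in Q\}}{R(U,b)+1},
\end{equation}
where the sum runs over the follow-ups of that batch with $Z_j\in b$. For any array $F(Q,b)$, let $F^{\cB}(Q)$ be the vector whose $y$th coordinate is the sum of $F(Q,b)$ over the bins $b\in\cB$ of class $y$. With $0/0=0$, define
\begin{equation}\label{comb}
\sH F(Q)=F^{\cB'}(Q)+\frac{n(Q)}{n(Q')}\Big\{F^{\cB}(Q')-F^{\cB'}(Q')\Big\},\qquad Q\in\cP .
\end{equation}
In Model I we take $\cB=\cB'$, and the second term vanishes.

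Start with $s_{I+1}\equiv1$. For $i=I,\dots,1$, compute $W_s$ from batch $i$ with $s=s_{i+1}$. Let $\widehat\kappa$ be the average of $s$ over the nonrespondents of the base sample, or $1$ if there are none. On each $Q\in\cP$ set
\begin{equation}\label{update}
s_i(Q)=\text{the point of $[1/2,2]$ nearest to }\ \frac{\sum_y[\sH W_s(Q)]_y}{\widehat\kappa\,V(Q)},
\end{equation}
with $s_i(Q)=1$ if $V(Q)=0$. Then compute $W_{s_1}$ from batch $0$, and assign to $Q$ a class that maximizes
\begin{equation}\label{rule}
R\big(Q,G^{-1}\{y\}\big)+[\sH W_{s_1}(Q)]_y\big/s_1(Q).
\end{equation}
We call this the \emph{sharing rule}. The \emph{direct rule} replaces the second term of (\ref{rule}) by $1/p$ times the number of follow-ups of batch $0$ that lie in $Q$ and have class $y$. In each region, the final classifier $\widehat\cT_n$ uses the rule that makes fewer weighted errors on the validation sample. As in Mojirsheibani (2025), respondents have weight $1$ and follow-ups have weight $1/p$ in this comparison.

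\subsection{How close does $\widehat\cT_n$ come to the Bayes error?}\label{upper}
We make the following assumptions.

\medskip\noindent
{\bf Assumption (B0)} There is a Borel set $\cS_0\subset\cS$ with $P\{X\in\cS_0\}=1$ on which (\ref{model}) holds.

\medskip\noindent
{\bf Assumption (B1)} For $x,x'\in\cS_0$, one has $\|a_x-a_{x'}\|\le C_0\,d(x,x')^\beta$, where $\|a\|=\sup_{|f|\le1}|\int f\,da|$.

\medskip\noindent
{\bf Assumption (B2)} The functions $u=e^g$ and $\varphi$ take values in $[1/B,B]$.

\medskip\noindent
The law of $X$ is otherwise arbitrary, and no small ball condition is needed. For a binary response, (B1) amounts to assumption (A2) of Mojirsheibani (2025) with a common exponent. In Model II it is stronger than the direct analogue of (A2), because it tests against all bounded functions. Assumption (B2) keeps the response probability away from $1$ as well as from $0$, whereas his assumption (A6) requires only the latter. Our bounds concern the expected error, and they are uniform over all distributions satisfying the assumptions.

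The geometry of $\cS$ enters through three sequences. Put $e_1=1$ and
\begin{align*}
e_N&=\max_{x_1,\dots,x_N\in\cS}\ \min_{i\ne j}\rho(x_i,x_j)\quad(N\ge2),\qquad\qquad \lambda_N=\max_{j\le N}\,j\,e_j,\\
\Lambda_N&=1+\max_{x_1,\dots,x_N\in\cS}\big\{\rho\text{-length of a minimum spanning tree on }x_1,\dots,x_N\big\}.
\end{align*}
The points need not be distinct. By compactness $e_N\downarrow0$. Lemma \ref{L-geom} shows that $\Lambda_N=o(N)$ and that $\lambda_N\le\Lambda_N\le(1+\log N)\lambda_N$. We call $\cS$ \emph{regular} if $\Lambda_N/\lambda_N$ is bounded. For $m>0$, write
\[
\sigma_m^2(N,J)=\frac Nm+\frac{\Lambda_{N\wedge J}}{mp}+\frac{NJ}{m^2p}\,.
\]

\begin{thm}\label{T-upper}
Suppose that (B0)--(B2) hold, and that $\varphi$ varies by at most $\omega$ on each bin of $\cB$ and by at most $\omega'$ on each bin of $\cB'$. Then
\[
E L(\widehat\cT_n)-L^*\le C\bigg\{h+h'\omega'+\omega+\sigma_n(N,J')+\sigma_n(N',J)+\min\Big(\frac Jn,\sqrt{\frac{NJ}{nk}}\Big)\bigg\},
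\]
and also $EL(\widehat\cT_n)-L^*\le C(h+\sqrt{N/k})$. The constant $C$ depends only on $B$ and $(\cS,\rho)$.
\end{thm}

\section{Lower bounds and the optimal follow-up size}\label{opt}
\subsection{General covariate spaces}
Let $\cE_{\rm I}$ and $\cE_{\rm II}$ denote the minimax excess error
\[
\inf_{\widehat\cT}\ \sup\ \big\{EL(\widehat\cT)-L^*\big\}
\]
in the two models. The supremum is over the distributions in the model that satisfy (B0)--(B2). The infimum is over all classifiers computed from the data, possibly randomized, which may use $\cS,\beta,C_0,B,p$, and $K$ or $\gamma$. The constants below never depend on $n$, $p$ or $K$.

\begin{thm}\label{T-I}
In Model I, put $w=1\wedge(K/n)$ and
\begin{equation}\label{rI}
r(\Lambda)=\sup_{N\ge1}\ \min\bigg\{e_N,\ \sqrt{\frac Nn+\frac{\Lambda_{N\wedge K}}{k}+\frac{Nw}{k}}\bigg\}.
\end{equation}
Define $r(\lambda)$ in the same way with $\lambda$ in place of $\Lambda$. Then, for all $n\ge2$, $K\ge2$ and $0<p\le1$,
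\[
c\,r(\lambda)\ \le\ \cE_{\rm I}\ \le\ C\,r(\Lambda),
\]
where $c>0$ is absolute and $C$ depends only on $B$ and $(\cS,\rho)$. One always has $r(\Lambda)\le\sqrt{1+\log K}\,r(\lambda)$. If $\cS$ is regular, then $\cE_{\rm I}\asymp r(\Lambda)$.
\end{thm}

The first term under the root in (\ref{rI}) gives the complete-data rate
\[
r_n^0=\sup_{N\ge1}\min\big\{e_N,\sqrt{N/n}\big\}.
\]
The second is the cost of the unknown tilt. The third comes from classes that occur a bounded number of times in the sample. Their total probability can be of order $w$, and they are as costly as if no selection model were available for them. In every distribution used for the lower bound, the Bayes classifier predicts only classes $1$ and $2$. The other classes do their harm by concealing $g$.

For $K=2$ and $k\ge1$, the theorem gives $\cE_{\rm I}\asymp r_n^0+k^{-1/2}$ on every compact $\cS$. Thus, in the binary case, the minimax counterpart of (\ref{source}) is $(np)^{-1/2}$. This has the form found by Maity et al (2024) for Euclidean transfer learning. The new effects appear when $K$ grows, and in Model II.

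\begin{thm}\label{T-II}
In Model II, put
\[
r_\gamma(\Lambda)=\sup_{N\ge1}\ \min\big\{e_NN^{-\gamma},\ \sqrt{\Lambda_N/k}\big\},
\]
and define $r_\gamma(\lambda)$ similarly. Then, for all $n\ge2$ and $0<p\le1$, with constants as in Theorem \ref{T-I},
\[
c\,\{r_n^0+r_\gamma(\lambda)\}\ \le\ \cE_{\rm II}\ \le\ C\,\{r_n^0+r_\gamma(\Lambda)+n^{-\gamma/(1+\gamma)}\}.
\]
\end{thm}

\subsection{Special cases: polynomial and exponential covering numbers}
Let $\mathcal N_h(\cS)$ be the $h$-covering number of $\cS$ in the metric $d$. We begin with finite-dimensional families of curves.

\begin{cor}\label{C-fin}
Suppose that $\mathcal N_h(\cS)\asymp h^{-D}$ as $h\to0$, where $D>\beta$, and that $k\ge1$. Then
\[
\cE_{\rm I}\asymp n^{-\frac{\beta}{2\beta+D}}+\min\bigg\{\sqrt{\frac{K^{1-\beta/D}}{k}},\ k^{-\frac{\beta}{\beta+D}}\bigg\}+\Big(\frac{K\wedge n}{nk}\Big)^{\frac{\beta}{2\beta+D}}.
\]
If $\gamma\ge\beta/(\beta+D)$, then
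\[
\cE_{\rm II}\asymp n^{-\frac{\beta}{2\beta+D}}+k^{-\frac{\beta+\gamma D}{\beta+(2\gamma+1)D}}.
\]
\end{cor}

It follows that $\cE_{\rm I}$ has the complete-data order $n^{-\beta/(2\beta+D)}$ if and only if $k$ is at least of the order in the following table.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Number of classes & Necessary and sufficient follow-up size\\
\hline
$K\le n^{D/(2\beta+D)}$ & $K^{1-\beta/D}\,n^{2\beta/(2\beta+D)}$\\
$n^{D/(2\beta+D)}\le K\le n^{(\beta+D)/(2\beta+D)}$ & $n^{(\beta+D)/(2\beta+D)}$\\
$n^{(\beta+D)/(2\beta+D)}\le K\le n$ & $K$\\
$K\ge n$ & $n$\\
\hline
\end{tabular}
\end{center}

\noindent
In particular, $p\to0$ is compatible with the complete-data rate exactly when $K=o(n)$. For $K\ge n$ the rate is $k^{-\beta/(2\beta+D)}$, which the direct rule attains without using (\ref{model}). So the size of the class of tilts cannot be dropped from the bound altogether.

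As an example for Model II, take $\beta=\gamma=1$ and $D=2$. To make (\ref{source}) of the complete-data order $n^{-1/4}$ takes about $n^{7/8}$ follow-ups, or $n^{3/4}$ after replacing $\ell p^2$ by $k$. The true requirement is $n^{7/12}$. For $\gamma<\beta/(\beta+D)$ the bounds of Theorem \ref{T-II} need not match, and we leave that range open.

The next result covers infinite-dimensional sets such as H\"older and Sobolev balls of curves. For these sets, the powers of $K$ and $k$ suggested by entropy are correct, and only a logarithm can be gained.

\begin{cor}\label{C-inf}
Suppose that $\log\mathcal N_h(\cS)\asymp h^{-\alpha}$ as $h\to0$, where $\alpha>0$, and that $k\ge1$. Put $\eta=\beta/\alpha$. Then
\begin{align*}
\cE_{\rm I}&\asymp(\log n)^{-\eta}+\min\bigg\{\sqrt{\frac{K}{k(\log K)^\eta}},\ (1+\log k)^{-\eta}\bigg\},\\
\cE_{\rm II}&\asymp(\log n)^{-\eta}+k^{-\frac{\gamma}{2\gamma+1}}(1+\log k)^{-\frac{\eta(\gamma+1)}{2\gamma+1}}\qquad(0<\gamma\le1).
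\end{align*}
\end{cor}

\section{Proofs of the main results}\label{proofs}
The first three lemmas serve the upper bounds and the last three serve the lower bounds.

\begin{lem}\label{L-geom}
(a) $\lambda_N\le\Lambda_N\le\sum_{j\le N}e_j\le(1+\log N)\lambda_N$, and $\Lambda_{2N}\le2\Lambda_N$.

\noindent(b) For any $N'\le N$, the partitions $\cP,\cP'$ can be chosen with $h=2e_{N+1}$ and $h'=6e_{N'+1}$.

\noindent(c) Suppose that (B1) holds and that $\bar a_1,\dots,\bar a_N$ are mixtures of the measures $a_x$, $x\in\cS_0$. Then $\sum_{b\in\cB}\max_j\bar a_j(b)\le\Lambda_{N\wedge J}$ for every partition $\cB$ into $J$ bins.
\end{lem}

\pf{LEMMA \ref{L-geom}}
(a) A tree on $j$ points at mutual distances at least $e_j$ has length at least $(j-1)e_j$, so $\Lambda_N\ge je_j$ for $j\le N$. Among any $j\ge2$ points, two are within $e_j$ of each other. Join them, remove one, and repeat. This gives a spanning tree of length at most $e_N+\dots+e_2$. The third inequality follows from $e_j\le\lambda_N/j$. For the last claim, join two trees on $N$ points each by an edge, whose length is at most $1$.

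(b) A maximal set with mutual distances exceeding $e_{N+1}$ has at most $N$ points. Its Voronoi cells, with ties broken by index, have diameter at most $2e_{N+1}$ and form $\cP$. Construct the analogous partition for $N'$, and merge the cells of $\cP$ whose centres lie in the same cell of that partition.

(c) Choose a set $\mathcal J$ of at most $N\wedge J$ indices that contains a maximizer for every bin. For $j\in\mathcal J$, let $x_j$ be a random point with $\bar a_j=Ea_{x_j}$. Root a minimum spanning tree on these points. For every $b$,
\[
\max_{j\in\mathcal J}a_{x_j}(b)\le a_{\rm root}(b)+\sum_{\rm edges}\big(a_{\rm child}(b)-a_{\rm parent}(b)\big)_+ .
\]
By (B1), and since $a_x$ has mass at most $1$, we have $\sum_b(a_x(b)-a_{x'}(b))_+\le\rho(x,x')$. Sum over $b$, take expectations, and use $\max_jEa_{x_j}(b)\le E\max_ja_{x_j}(b)$. \eop

For the next two lemmas, assume the conditions of Theorem \ref{T-upper} and fix a region $U$ with $P\{X\in U\}>0$. Let $\mu$ be the law of $X$ given $X\in U$, and put $m=nP\{X\in U\}/12$. Suppose for now that the supply of units is unlimited, so that the base sample and the batches in $U$ are independent Poisson processes. Constants $C$ in these two lemmas depend only on $B$.

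Write $c(x)=c_x(\cZ)$, $q_x=c_x/c(x)$, $\nu(dx)=c(x)\mu(dx)$ and $\|f\|_\nu=\int|f|\,d\nu$. By (B2), both $a_x(\cZ)$ and $c(x)$ are at least $1/(1+B^2)$. By (\ref{key}),
\[
u(x)=\{1-a_x(\cZ)\}\Big/\int\varphi\,da_x .
\]
Hence $u$, $c_x$ and $q_x$ are $C$-Lipschitz on $\cS_0$ with respect to $\rho$, the last two in total variation. Let $s^*=\theta/u$, where $\theta$ is determined by $\int s^*d\nu=\nu(U)$. Since $\theta$ is a harmonic mean of values of $u$ on $U$, we have $\theta\in[1/B,B]$ and $|s^*-1|\le C\tau$. We take $\tau$ small enough that $s^*\in[1/2,2]$.

Define
\[
A(Q,b)=\int_Qa_x(b)\,\mu(dx),\qquad D_s(Q,b)=\int_Qs(x)c_x(b)\,\mu(dx),
\]
and put $A_b=A(U,b)$, $R_b=R(U,b)$, $P_{Qb}=A(Q,b)/A_b$ and $\bar a_Q=A(Q,\cdot)/\mu(Q)$. Cells with $\mu(Q)=0$ and bins with $A_b=0$ contain no data and are discarded. The vector $\mathbf D(Q)=D_{s^*}^{\cB}(Q)$ does not depend on the choice of bins. For vectors we use the norm
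\[
|\mathbf v|_*=\Big|\sum_yv_y\Big|+\Big(\sum_yv_y^2\Big)^{1/2}\le2\sum_y|v_y| .
\]
Let $\Omega$ be the event that $\sum_bA_b/(R_b+1)\le\tau$ for both $\cB$ and $\cB'$. Finally, put
\[
\xi=\sigma_m(N,J')+\sigma_m(N',J)+h+h'\omega'+\omega .
\]

\begin{lem}\label{L-step}
Let $s:U\to[1/2,2]$ be determined by the base sample and the batches other than batch $i$. Compute $W_s$ from batch $i$, and put $\kappa=\int s\,d\nu/\nu(U)$. Then
\[
E\Big[\one_\Omega\sum_{Q\in\cP}\big|m^{-1}\sH W_s(Q)-\kappa\mathbf D(Q)\big|_*\Big]\le C\tau\,E\big[\one_\Omega\|s-s^*\|_\nu\big]+C2^{i/2}\xi,
\]
where $C$ does not depend on $\tau$.
\end{lem}

\pf{LEMMA \ref{L-step}}
The follow-ups of batch $i$ have intensity $2^{-i}mp\,\mu(dx)c_x(dz)$. Given the base sample and the other batches, the mean of $W_s(Q,b)/m$ is therefore
\[
M_s(Q,b)=\frac{R(Q,b)D_s(U,b)+D_s(Q,b)}{R_b+1},
\]
which is linear in $s$. Put $f=s-\kappa s^*$. Then $\int f\,d\nu=0$ and $\|f\|_\nu\le2\|s-s^*\|_\nu$. With $\overline M=EM_{s^*}$, write
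\[
W_s/m=(W_s/m-M_s)+\kappa(M_{s^*}-\overline M)+M_f+\kappa\overline M=:F_1+\kappa F_2+M_f+\kappa\overline M .
\]
The ratios in (\ref{comb}) sum to at most $1$ within each coarse cell. So, for any array $F$, the quantity $\sum_{Q\in\cP}|\sH F(Q)|_*$ is at most the sum of
\[
[F]:=\sum_{Q\in\cP_1}|F^{\cB_1}(Q)|_*
\]
over the three pairs $(\cP_1,\cB_1)=(\cP,\cB')$, $(\cP',\cB)$ and $(\cP',\cB')$. In the first three steps we fix one such pair and denote its size bounds by $N_1$ and $J_1$. Given $R_b$, the count $R(Q,b)$ is binomial with parameters $R_b$ and $P_{Qb}$. Since $R_b$ is Poisson with mean $mA_b$,
\begin{equation}\label{vb}
v_b:=E(R_b+1)^{-1}\le1/(mA_b).
\end{equation}

\smallskip\noindent{\it (i) Noise from the follow-ups.}
Conditionally, the variables $F_1(Q,b)$ are centred and independent over $b$. Since $c_x\le B^2a_x$, their conditional variances are at most
\[
\frac{C2^i}{mp}\cdot\frac{A_bR(Q,b)^2+A(Q,b)}{(R_b+1)^2}.
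\]
Using $E[R(Q,b)^2\mid R_b]\le R_b^2P_{Qb}^2+R_bP_{Qb}$ and (\ref{vb}), we obtain
\[
EF_1(Q,b)^2\le\frac{C2^i}{mp}\Big\{A(Q,b)P_{Qb}+\frac{P_{Qb}}m\Big\}.
\]
Now $\sum_QP_{Qb}=1$. The Cauchy--Schwarz inequality and Lemma \ref{L-geom}(c) give
\[
\sum_Q\Big(\sum_bA(Q,b)P_{Qb}\Big)^{1/2}\le\Big(\sum_{Q,b}\bar a_Q(b)P_{Qb}\Big)^{1/2}\le\Big(\sum_b\max_Q\bar a_Q(b)\Big)^{1/2}\le\Lambda_{N_1\wedge J_1}^{1/2},
\]
and also $\sum_Q(\sum_bP_{Qb})^{1/2}\le(N_1J_1)^{1/2}$. Consequently,
\[
E[F_1]\le2\sum_Q\Big(\sum_bEF_1(Q,b)^2\Big)^{1/2}\le C2^{i/2}\sigma_m(N_1,J_1)\le C2^{i/2}\xi .
\]

\smallskip\noindent{\it (ii) Noise from the respondents.}
We have
\[
M_{s^*}(Q,b)-P_{Qb}D_{s^*}(U,b)=\frac{D_{s^*}(U,b)\{R(Q,b)-P_{Qb}R_b\}+D_{s^*}(Q,b)-P_{Qb}D_{s^*}(U,b)}{R_b+1}.
\]
Since $D_{s^*}\le CA$, the second moment of this variable is at most $CA_b^2P_{Qb}v_b\le CA(Q,b)/m$. This also bounds the variance of $F_2(Q,b)$. These variables are centred and independent over $b$, so
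\[
E[F_2]\le C\sum_Q\sqrt{\mu(Q)/m}\le C\sqrt{N/m}.
\]

\smallskip\noindent{\it (iii) Contraction.}
Let $\bar q=\int q_x\,\nu(dx)/\nu(U)$. Then $\|q_x-\bar q\|\le C\tau$ for $\mu$-almost every $x$, and $\bar q(b)\le CA_b$. Using $\sum_QR(Q,b)=R_b$ and $\int f\,d\nu=0$, we find
\[
\sum_{Q,b}|M_f(Q,b)|\le\sum_b\Big|\int f(x)\{q_x(b)-\bar q(b)\}\,\nu(dx)\Big|+\int|f(x)|\sum_b\frac{q_x(b)}{R_b+1}\,\nu(dx).
\]
The first term is at most $C\tau\|f\|_\nu$. The inner sum in the second is at most $\|q_x-\bar q\|+C\sum_bA_b/(R_b+1)$. Hence $[M_f]\le C\tau\|f\|_\nu$ on $\Omega$. This holds for all centred $f$ at once, so it does not matter that $f$ depends on the base sample.

\smallskip\noindent{\it (iv) Bias.}
It remains to compare $\sH\overline M(Q)$ with $\mathbf D(Q)$. We have
\[
\overline M(Q,b)=(1-v_b)P_{Qb}D_{s^*}(U,b)+v_bD_{s^*}(Q,b)\le CA(Q,b)
\]
and
\[
\mu(Q')\Big|\frac{n(Q)}{n(Q')}-\frac{\mu(Q)}{\mu(Q')}\Big|\le\frac{n(Q)}{n(Q')}\Big|\mu(Q')-\frac{n(Q')}m\Big|+\Big|\frac{n(Q)}m-\mu(Q)\Big|.
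\]
So the ratios in $\sH\overline M$ can be replaced by $\mu(Q)/\mu(Q')$ at a total expected cost of $C\sqrt{N/m}$.

By (\ref{key}), $s^*(x)c_x(dz)=\theta\varphi(z)a_x(dz)$. Thus $\bar\varphi_b=D_{s^*}(U,b)/(\theta A_b)$ is an average of $\varphi$ over $b$. Define $\psi=\theta(1-v_b)(\bar\varphi_b-\varphi)$ on each $b\in\cB$, and define $\psi'$ in the same way from $\cB'$. Then $|\psi|\le B\omega$ and $|\psi'|\le B\omega'$. For fine and coarse cells alike,
\[
\overline M(Q,b)-D_{s^*}(Q,b)=\mu(Q)\int_b\psi\,d\bar a_Q\qquad(b\in\cB),
\]
and similarly for $\cB'$. After the replacement, the $y$th coordinate of $\sH\overline M(Q)-\mathbf D(Q)$ is therefore
\[
\mu(Q)\Big\{\int_{G=y}\psi'\,d(\bar a_Q-\bar a_{Q'})+\int_{G=y}\psi\,d\bar a_{Q'}\Big\}.
\]
Since $\|\bar a_Q-\bar a_{Q'}\|\le2h'$, the absolute values sum over $y$ and $Q$ to at most $C(h'\omega'+\omega)$. Combining the four steps and using $\kappa\le2$ proves the lemma. \eop

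\begin{lem}\label{L-region}
The constant $\tau$ can be chosen, depending only on $B$, so that the following holds. Conditionally on the new covariate lying in $U$, the expected excess error of the sharing rule is at most $C(\xi+1/n)$ whenever $m\ge2J/\tau$. That of the direct rule is always at most $C\{h+\sqrt{N/(mp)}\}$.
\end{lem}

\pf{LEMMA \ref{L-region}}
Consider the update (\ref{update}), with $s=s_{i+1}$ and $\kappa$ as in Lemma \ref{L-step}. Let $s_Q^*\in[1/2,2]$ be the $\nu$-average of $s^*$ on $Q$, so that the coordinates of $\mathbf D(Q)$ sum to $s_Q^*\nu(Q)$. Put
\[
T_Q=m^{-1}\sum_y[\sH W_s(Q)]_y,\qquad \widehat t_Q=\widehat\kappa V(Q)/m,\qquad t_Q=\kappa\nu(Q).
\]
Projection on $[1/2,2]$ gives $\widehat t_Q|s_i(Q)-s_Q^*|\le|T_Q-s_Q^*\widehat t_Q|$, which is also true when $V(Q)=0$. Therefore
\begin{equation}\label{clip}
t_Q|s_i(Q)-s_Q^*|\le|T_Q-s_Q^*t_Q|+4|\widehat t_Q-t_Q| .
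\end{equation}
Since $s$ is constant on cells and $\sum_Q\{\widehat\kappa-s(Q)\}V(Q)=0$,
\[
\nu(U)(\widehat\kappa-\kappa)=\sum_Q\{\widehat\kappa-s(Q)\}\{\nu(Q)-V(Q)/m\}.
\]
It follows that $\sum_Q|\widehat t_Q-t_Q|\le4\sum_Q|V(Q)/m-\nu(Q)|$, whose mean is at most $4\sqrt{N/m}$. Also $\kappa\ge1/2$, and $|s^*-s_Q^*|\le Ch$ on $Q$. Writing $\epsilon_i=E[\one_\Omega\|s_i-s^*\|_\nu]$, we obtain from (\ref{clip}) and Lemma \ref{L-step} that
\[
\epsilon_i\le C\tau\epsilon_{i+1}+C2^{i/2}\xi .
\]
Fix $\tau$ so that $C\tau\le1/2$ here. As $\epsilon_{I+1}\le1$, iteration gives $\epsilon_1\le1/n+C\xi$.

Let $\mathbf p(Q)$ have coordinates $P\{X\in Q,Y=y\mid X\in U\}$. The conditional class probabilities are $C$-Lipschitz. Hence a rule that maximizes an estimate $\widehat{\mathbf p}(Q)$ on each cell has conditional excess error at most
\begin{equation}\label{plug}
Ch+2\sum_Q\max_y|\widehat p_y(Q)-p_y(Q)|.
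\end{equation}
For the sharing rule, $\widehat{\mathbf p}(Q)$ is (\ref{rule}) divided by $m$. The respondents' part contributes at most $\sqrt{N/m}$ to the mean of the sum in (\ref{plug}). The nonrespondents' part of $\mathbf p(Q)$ differs from $\kappa\mathbf D(Q)/s_1(Q)$ by at most $2\int_Q|s_1-\kappa s^*|\,d\nu$ in each coordinate, where now $\kappa=\int s_1d\nu/\nu(U)$. Lemma \ref{L-step} with $i=0$ then bounds the mean of $\one_\Omega$ times (\ref{plug}) by $C(\xi+\epsilon_1)$.

By (\ref{vb}), each of the two sums defining $\Omega$ has mean at most $J/m\le\tau/2$ and variance at most $\sum_bA_b^2v_b\le1/m$. Chebyshev's inequality gives $P(\Omega^c)\le8/(\tau^2m)\le C\xi$. This proves the first claim.

For the direct rule, $\widehat{\mathbf p}(Q)$ is unbiased and its coordinate variances sum to at most $\mu(Q)/(mp)$. The second claim follows from (\ref{plug}). \eop

We turn to the lower bounds. We use the standard fact that two vectors of independent Poisson variables, with means $(m_j)$ and $(m_j')$, satisfy
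\begin{equation}\label{hell}
{\rm TV}^2\le\sum_j\big(\sqrt{m_j}-\sqrt{m'_j}\big)^2,
\end{equation}
where TV is the largest difference between the probabilities of an event. The next lemma is a form of Assouad's lemma; see Tsybakov (2009; Sec.\,2.7). As in Meister (2016), the least favourable covariate laws are uniform on finite packings.

\begin{lem}\label{L-assouad}
Let $X$ be uniform on $N$ points $x_1,\dots,x_N$, and let $y_{+1}\ne y_{-1}$ be two classes. For each $f\in\{-1,1\}^N$, let a prior be given on finitely many distributions of the model. Suppose that, under each of them, class $y_{f_j}$ is more probable at $x_j$ than every other class by at least $\epsilon$. Let $\mathbb P_f$ be the resulting mixture law of a sample whose size is Poisson with mean $n$. If ${\rm TV}(\mathbb P_f,\mathbb P_{f'})\le1/4$ whenever $f$ and $f'$ differ in one coordinate, then the minimax excess error is at least $\epsilon/4$.
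\end{lem}

\pf{LEMMA \ref{L-assouad}}
A Poisson variable with integer mean $n$ has median $n$. The Poisson sample therefore contains a sample of size $n$ with probability at least $1/2$, independently of the underlying distribution. So the mixture laws for sample size $n$ are within $1/2$ in total variation. When $f$ is uniform, any classifier then misses $y_{f_j}$ at $x_j$ with probability at least $1/4$. Average over $j$. \eop

\begin{lem}\label{L-lower}
There is an absolute constant $c>0$ such that the following hold for every $N\ge1$.

\noindent(a) Both $\cE_{\rm I}$ and $\cE_{\rm II}$ are at least $c\min\{e_N,\sqrt{N/n}\}$.

\noindent(b) $\cE_{\rm I}\ge c\min\{1,k^{-1/2}\}$.

\noindent(c) If $N\le K-2$, then $\cE_{\rm I}\ge c\min\{e_N,\sqrt{Ne_N/k}\}$.

\noindent(d) $\cE_{\rm II}\ge c\min\{e_NN^{-\gamma},\sqrt{Ne_N/k}\}$.
\end{lem}

\pf{LEMMA \ref{L-lower}}
We may assume $e_N>0$. Let $X$ be uniform on points $x_1,\dots,x_N$ at mutual $\rho$-distances at least $e_N$. Let $(z_1,z_2)=(1,2)$ in Model I and $(z_1,z_2)=(1,0)$ in Model II. Any $a_x,u,\varphi$ satisfying
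\begin{equation}\label{norm}
a_x(\cZ)+u(x)\int\varphi\,da_x=1
\end{equation}
define, through (\ref{key}), a distribution obeying (\ref{model}). Below, $c_1$ is a sufficiently small absolute constant.

(a) Take $u=\varphi=1$, $a_{x_j}(z_1)=1/4+tf_j/2$ and $a_{x_j}(z_2)=1/4-tf_j/2$, where $t=c_1\min\{e_N,\sqrt{N/n}\}$. Then (B1) holds and the gap between the classes is $2t$. For neighbouring sign vectors the right side of (\ref{hell}) is at most $8nt^2/N$. Apply Lemma \ref{L-assouad}.

(b) Take one point, $u=1$, $a(z_1)=a(z_2)=1/4$, $\varphi(z_1)=1+\vartheta f_1$ and $\varphi(z_2)=1-\vartheta f_1$, where $\vartheta=c_1\min\{1,k^{-1/2}\}$. The gap is $\vartheta/2$. Only the follow-up counts depend on $f_1$, and the right side of (\ref{hell}) is at most $k\vartheta^2$.

(c), (d) We describe a family that will also be used in the next lemma. Let $0<t\le1/16$, $0\le v\le1/16$ and $0<\vartheta\le1/2$. Give each $x_j$ its own $M$ \emph{private} responses. Each has $a_{x_j}$-mass $t/M$, mass zero at the other points, and tilt $1+\vartheta f_j$. Add $K_0$ \emph{common} responses, each with tilt $1$ and with mass $v/K_0$ at every point; if $v=0$, take $K_0=0$. Set $\varphi(z_1)=1$ and $\varphi(z_2)=2$. At every point, take
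\[
\big(a(z_1),a(z_2)\big)=\begin{cases}(\tfrac12-t-v)\,(\tfrac12,\tfrac13)&\text{in Model I},\\[2pt](\tfrac14-t-v,\ \tfrac16)&\text{in Model II}.\end{cases}
\]
Unused classes in Model I have mass zero and tilt $1$. In both models, the nonresponse probability $\pi_0=1-a_x(\cZ)$ equals $a(z_1)+2a(z_2)+t+v$ and lies in $[9/16,7/12]$. So (\ref{norm}) holds with
\[
u_j:=u(x_j)=\frac{\pi_0}{\pi_0+t\vartheta f_j},\qquad\text{and}\qquad t\vartheta\le f_j(1-u_j)\le2t\vartheta .
\]
Assumption (B2) holds, and so does (B1) provided that $2t\le e_N$.

At $x_j$, the probability of the class of $z_1$ minus that of the class of $z_2$ equals $(1/2-t-v)(1-u_j)/6$ in Model I, and $2(1-u_j)/3$ in Model II. In Model I these two classes have probability above $1/3$, and every other class has probability below $1/6$. The gap condition of Lemma \ref{L-assouad} therefore holds with
\begin{equation}\label{gap}
\epsilon=t\vartheta/16 .
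\end{equation}
Changing $f_j$ alters only the means of the follow-up counts at $x_j$, which are $(k/N)u_j\varphi(z)a_{x_j}(z)$.

Now take $M=1$, $v=0$ and $t=e_N/16$. In (\ref{hell}), the responses $z_1,z_2$ contribute at most $Ckt^2\vartheta^2/N$ and the private response at most $Ckt\vartheta^2/N$, with $C$ absolute. The choice $\vartheta=c_1\min\{1,\sqrt{N/(kt)}\}$ proves (c).

For (d), take $\vartheta=c_1\min\{N^{-\gamma},\sqrt{N/(kt)}\}$ with $c_1\le1/4$, and place the private response of $x_j$ at $1/2+j/(2N+2)$. The responses in $(1/2,1]$ are at least $1/(4N)$ apart, and their tilts differ by at most $2\vartheta\le3(4N)^{-\gamma}$. They are at distance at least $1/2$ from $z_2=0$, whose tilt differs from theirs by at most $5/4$. So $\varphi$ is $\gamma$-H\"older with constant $3\le B$ on this finite set. Extend it to $[0,1]$ by $\min_{z'}\{\varphi(z')+3|z-z'|^\gamma\}$ and truncate to $[1/2,2]$. The distributions then belong to Model II, and (d) follows. \eop

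The last lemma hides the private responses among rare common ones. Relabelling symbols at random, so that only the pattern of their counts is informative, is a familiar device in distribution testing; see Valiant (2011).

\begin{lem}\label{L-hide}
If $K>3N$ and $w=1\wedge(K/n)$, then $\cE_{\rm I}\ge c\min\{e_N,\,w,\,\sqrt{Nw/k}\}$ for an absolute constant $c>0$.
\end{lem}

\pf{LEMMA \ref{L-hide}}
Assume $e_N>0$ and use the family above with
\[
\vartheta=\tfrac12,\quad v=\tfrac{w}{16},\quad t=\tfrac1{200}\min\{e_N,w,\sqrt{Nw/k}\},\quad M=\lfloor K/(3N)\rfloor,\quad K_0=K-2-NM .
\]
Since $K>3N$ and $K\ge4$, both $NM$ and $K_0$ are at least $K/6$. Put $\chi=kt^2/(Nw)\le200^{-2}$. As the prior, permute the names of the responses $3,\dots,K$ uniformly at random. The gap (\ref{gap}) is unaffected, so it suffices to check the total variation condition of Lemma \ref{L-assouad}.

Fix $j$ and the other coordinates of $f$. The \emph{record} of a response is the list of its respondent counts and follow-up counts at the $N$ points. Call a record \emph{empty} if all its counts vanish, and \emph{single} if it consists of exactly one follow-up at $x_j$. Let $S$ be the number of single records among the responses $3,\dots,K$. Let $T$ consist of the multiset of their records that are neither empty nor single, the records of $z_1$ and $z_2$, and the counts of nonrespondents who were not followed up. Because of the random permutation, the data can be generated from $(T,S)$ without knowing $f$. It is therefore enough to compare the two laws of $(T,S)$.

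\smallskip\noindent{\it (i) Removing $u_j$.}
Under each hypothesis, replace $u_j$ by $1$ in the means of the follow-up counts at $x_j$. The new means sum to at most $k/N$, and $|u_j-1|\le t$. By (\ref{hell}), each law moves by at most $t\sqrt{k/N}\le\sqrt\chi$ in total variation. We work with the modified laws from now on.

\smallskip\noindent{\it (ii) A coupling.}
Let $(T,S)$ be generated under $f_j=-1$. The counts under $f_j=1$ are obtained by adding an independent Poisson number $H$ of follow-ups at $x_j$, where $EH=kt/N$. Each added follow-up receives a uniformly chosen private response of $x_j$. After the addition, the total count of any one of these responses has mean
\[
\frac{(n+3k/2)\,t}{NM}\le\frac{15nt}{K}\le\frac{15t}{w}.
\]
Hence the expected number of added follow-ups that share their response with another observation, original or added, is at most $(kt/N)(15t/w)=15\chi$. If there is no such follow-up, the addition turns $(T,S)$ into $(T,S+H)$.

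\smallskip\noindent{\it (iii) The common responses mask the shift.}
Each common response has $a_x$-mass $\alpha_0=w/(16K_0)\le3/(8n)$. Its total count has mean at most $3n\alpha_0$, so its record is empty with probability at least $e^{-9/8}>1/4$. Let $K_1$ be the number of common responses whose records are empty or single. It is binomial with $K_0$ trials and success probability at least $1/4$, so $E(K_1+1)^{-1}\le4/K_0$.

Condition on the set of these $K_1$ responses and on all counts that do not involve them. Then $T$ is fixed, and $S$ is a constant plus a binomial variable with parameters $K_1$ and $q=\zeta/(1+\zeta)$, where $\zeta=k\alpha_0/N\le1$. By unimodality, the total variation distance between a binomial law and its unit shift equals its largest atom. By Fourier inversion, and since $q(1-q)\ge\zeta/4$, that atom is at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2K_1q(1-q)x^2/\pi^2}dx\le\min\big\{1,\,(K_1q(1-q))^{-1/2}\big\}\le\sqrt{\frac{8}{(K_1+1)\zeta}}\,.
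\]
The triangle inequality and Jensen's inequality now give
\[
{\rm TV}\big((T,S),(T,S+H)\big)\le\frac{kt}N\sqrt{\frac{32}{K_0\zeta}}=\sqrt{512\chi}.
\]

The three steps give a total distance of at most $2\sqrt\chi+15\chi+\sqrt{512\chi}<1/4$. \eop

\pf{THEOREM \ref{T-upper}}
The total number of units requested from the first half is Poisson with mean at most $n/4$. It exceeds $n/2$ with probability at most $4/n$. At this cost we may assume an unlimited supply.

Fix a region $U$, put $\mu_U=P\{X\in U\}$, and condition on the two rules. Let $\delta$ be the difference between their probabilities of making an error with $X\in U$. The corresponding weighted average $\widehat\delta$ over the validation sample is unbiased and has variance at most $2/k$. The expected loss from choosing the worse rule is thus at most
\[
|\delta|\,P\{|\widehat\delta-\delta|\ge|\delta|\}\le E|\widehat\delta-\delta|\le\sqrt{2/k}.
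\]

If $m\ge2J/\tau$, use the bound of Lemma \ref{L-region} for the sharing rule. Since $\mu_U\sigma_m\le12\sigma_n$, the region contributes at most
\[
C\{h+h'\omega'+\omega+\sigma_n(N,J')+\sigma_n(N',J)+1/n\}.
\]
In every region, the direct rule contributes at most $\min\{\mu_U,\,C(h+\sqrt{N\mu_U/k})\}$. If $m<2J/\tau$, then $\mu_U\le CJ/n$, and this contribution is at most $C\{h+\min(J/n,\sqrt{NJ/(nk)})\}$. Sum over the fixed number of regions, and note that $1/n$ and $k^{-1/2}$ are both at most $\sigma_n(N,J')$. This gives the first bound. Using the direct rule's bound in every region gives the second. \eop

\pf{THEOREM \ref{T-I}}
{\it Upper bound.} Denote the square root in (\ref{rI}) by $\varsigma_N$. If $\varsigma_1>1$, then $r(\Lambda)=1$ and there is nothing to prove. Otherwise, let $N$ be the largest integer with $\varsigma_N\le e_N$. Then both $\varsigma_N$ and $e_{N+1}$ are at most $r(\Lambda)$. Take $\cP=\cP'$ with $h=2e_{N+1}$, and let $\cB=\cB'$ consist of the $K$ singletons, so that $\omega=\omega'=0$. The first bound of Theorem \ref{T-upper} if $K\le n$, and the second if $K>n$, is at most $C(e_{N+1}+\varsigma_N)$.

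\smallskip\noindent
{\it Lower bound.} Fix $N$, and let $\varepsilon\le e_N$ be the $N$th term of the supremum defining $r(\lambda)$. Assume $\varepsilon>0$. At least one of $N/n$, $\lambda_{N\wedge K}/k$ and $Nw/k$ is at least $\varepsilon^2/3$.

If $N/n\ge\varepsilon^2/3$, Lemma \ref{L-lower}(a) gives $\cE_{\rm I}\ge c\varepsilon$.

Suppose next that $je_j\ge k\varepsilon^2/3$ for some $j\le N\wedge K$. If $j\le3$, then $k\varepsilon^2\le9$ and Lemma \ref{L-lower}(b) applies. If $j\ge4$, then $e_{j-2}\ge\varepsilon$ and $(j-2)e_{j-2}\ge k\varepsilon^2/6$, so Lemma \ref{L-lower}(c) applies with $j-2$ points.

In the remaining case, $N/n<\varepsilon^2/3$ and
\[
(N\wedge K)\varepsilon\le\lambda_{N\wedge K}<k\varepsilon^2/3\le Nw .
\]
If $K\le N$, this would give $K\varepsilon<NK/n<K\varepsilon^2/3$, which is impossible. Hence $N<K$ and $\varepsilon<w$. It follows that $K\ge nw>n\varepsilon>3N$, and Lemma \ref{L-hide} gives $\cE_{\rm I}\ge c\varepsilon$.

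The last two assertions of the theorem follow from Lemma \ref{L-geom}(a) and the definition of regularity. \eop

\pf{THEOREM \ref{T-II}}
{\it Lower bound.} Given $N$, choose $j\le N$ with $je_j=\lambda_N$. Since $e_jj^{-\gamma}\ge e_NN^{-\gamma}$, Lemma \ref{L-lower}(d) with $j$ points yields $\cE_{\rm II}\ge c\,r_\gamma(\lambda)$. Part (a) of that lemma yields $\cE_{\rm II}\ge c\,r_n^0$.

\smallskip\noindent
{\it Upper bound.} Let $\varepsilon$ be the largest of $r_n^0$, $r_\gamma(\Lambda)$ and $n^{-\gamma/(1+\gamma)}$. We may assume $\varepsilon<1$. Let $N$ be the largest integer with $e_N>\varepsilon$, and let $N'$ be the largest with $e_{N'}(N')^{-\gamma}>\varepsilon$. Then $N'\le N$ and $N'<\varepsilon^{-1/\gamma}$. The definitions of the two rates and Lemma \ref{L-geom}(a) give
\[
N/n\le\varepsilon^2,\qquad N'\varepsilon\le\Lambda_{N'}\le k\varepsilon^2 .
\]
Choose $\cP$ and $\cP'$ by Lemma \ref{L-geom}(b). Let $\cB$ and $\cB'$ consist of $J=2\lceil\varepsilon^{-1/\gamma}\rceil$ and $J'=2N'$ intervals of equal length, closed on the right, with $0$ added to the first. Then
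\[
h\le2\varepsilon,\qquad\omega\le B\varepsilon,\qquad h'\omega'\le6Be_{N'+1}(N'+1)^{-\gamma}\le6B\varepsilon,\qquad J/n\le4\varepsilon .
\]
Finally, using $\Lambda_{2N'}\le2\Lambda_{N'}$,
\[
\sigma_n^2(N,J')\le\varepsilon^2+\frac{2\Lambda_{N'}+2N'\varepsilon^2}{k}\le5\varepsilon^2,\qquad
\sigma_n^2(N',J)\le\varepsilon^2+\frac{\Lambda_{N'}+4N'\varepsilon}{k}\le6\varepsilon^2 .
\]
Theorem \ref{T-upper} now gives $\cE_{\rm II}\le C\varepsilon$. \eop

\pf{COROLLARIES \ref{C-fin} AND \ref{C-inf}}
Since $\Lambda_{N\wedge K}=\Lambda_N\wedge\Lambda_K$, separating the three terms in (\ref{rI}) gives
\begin{equation}\label{split}
r(\Lambda)\asymp r_n^0+\min\Big\{\sqrt{\Lambda_K/k},\ \sup_N\big(e_N\wedge\sqrt{\Lambda_N/k}\big)\Big\}+\sup_N\big(e_N\wedge\sqrt{Nw/k}\big).
\end{equation}

In Corollary \ref{C-fin}, the usual comparison of packing and covering numbers gives $e_N\asymp N^{-\beta/D}$. By Lemma \ref{L-geom}(a), $\Lambda_N\asymp\lambda_N\asymp N^{1-\beta/D}$, so $\cS$ is regular. The supremum defining $r_n^0$ and the two suprema displayed in (\ref{split}) are attained, up to constants, at $N$ of orders $n^{D/(2\beta+D)}$, $k^{D/(\beta+D)}$ and $(k/w)^{D/(2\beta+D)}$, respectively. For $r_\gamma(\Lambda)$ the order is $k^{D/(\beta+(2\gamma+1)D)}$. Substitution gives the stated rates, because $\gamma\ge\beta/(\beta+D)$ is equivalent to $\gamma/(1+\gamma)\ge\beta/(2\beta+D)$.

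In Corollary \ref{C-inf}, we have $e_N\asymp(1+\log N)^{-\eta}$ and $\Lambda_N\asymp\lambda_N\asymp Ne_N$. The same three suprema have orders $(\log n)^{-\eta}$, $(1+\log k)^{-\eta}$ and $\{1+\log(k/w)\}^{-\eta}$. If $k/w\ge\sqrt n$, the third term of (\ref{split}) is bounded by a multiple of the first. Otherwise $K\ge nw>k$, so the second term has order $(1+\log k)^{-\eta}$ and absorbs the third. This gives the rate for Model I. The supremum defining $r_\gamma(\Lambda)$ is attained, up to constants, when $N^{2\gamma+1}\asymp k(1+\log k)^{-\eta}$. Since $n^{-\gamma/(1+\gamma)}=O(r_n^0)$, the rate for Model II follows. \eop

\bigskip\noindent
{\bf\Large References}

\medskip\noindent
Azizzadenesheli K, Liu A, Yang F, and Anandkumar A (2019) Regularized learning for domain adaptation under label shifts. arXiv:1903.09734.

\medskip\noindent
Deming WE and Stephan FF (1940) On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Ann. Math. Statist. 11:427--444.

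\medskip\noindent
Griebel M, Schneider M, and Zenger C (1992) A combination technique for the solution of sparse grid problems. In: Iterative Methods in Linear Algebra, 263--281. North-Holland, Amsterdam.

\medskip\noindent
Kim JK and Yu CL (2011) A semiparametric estimation of mean functionals with nonignorable missing data. J. Am. Statist. Assoc. 106:157--165.

\medskip\noindent
Liu L, Mehta R, Pal S, and Harchaoui Z (2024) The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.

\medskip\noindent
Liu RR and Guo ZC (2026) Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

\medskip\noindent
Maity S, Dutta D, Terhorst J, Sun Y, and Banerjee M (2024) A linear adjustment-based approach to posterior drift in transfer learning. Biometrika 111:31--50. arXiv:2111.10841.

\medskip\noindent
Maity S, Sun Y, and Banerjee M (2022) Minimax optimal approaches to the label shift problem in non-parametric settings. J. Mach. Learn. Res. 23. arXiv:2003.10443.

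\medskip\noindent
Meister A (2016) Optimal classification and nonparametric regression for functional data. Bernoulli 22:1729--1744.

\medskip\noindent
Mojirsheibani M (2025) Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

\medskip\noindent
Mojirsheibani M, Pouliot W, and Shakhbandaryan A (2024) On regression and classification with possibly missing response variables in the data. Metrika 87:607--648.

\medskip\noindent
Negahban S, Oh S, and Shah D (2017) Rank centrality: ranking from pairwise comparisons. Oper. Res. 65:266--287.

\medskip\noindent
Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer, New York.

\medskip\noindent
Valiant P (2011) Testing symmetric properties of distributions. SIAM J. Comput. 40:1927--1968.

\end{document}
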